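\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathscr{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal rates and computational limits of\\ vertex classification for latent position graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate of vertex classification for latent position graphs with an unknown positive definite link function, under standard approximation and low-noise conditions and for any growing degree scale. The rate is attained through a new estimate of the feature map that is accurate on small sets of vertices. For dense graphs and regression functions in the reproducing kernel Hilbert space, it is within a logarithmic factor of the rate for observed latent positions. We then determine the best exponent attainable in polynomial time, assuming the planted dense subgraph conjecture. In the dense Hilbert space case the planted clique conjecture suffices. This exponent is strictly smaller whenever the low-noise condition is not vacuous, and least squares on the adjacency spectral embedding attains it. For bounded label noise in that case, the two rates are $(\log n)/n$ and $n^{-1/2}$.
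\end{abstract}

\section{Introduction}

In statistical pattern recognition one observes i.i.d.\ pairs $(X_i,Y_i)$ with $Y_i\in\{-1,1\}$ and predicts the label of a further feature vector. Two questions are asked of a classifier: whether its error tends to the Bayes error $L^*$ for every distribution, and how fast it does so for regular distributions. The second answer depends on the regression function $\eta(x)=\E[Y\mid X=x]$. If $\eta$ is rarely close to zero, the excess error can decay faster than $n^{-1/2}$ \cite{MT,AT}.

Suppose now that the feature vectors are hidden. One sees a graph on $n$ vertices in which $i$ and $j$ are joined with probability $\rho\kappa(X_i,X_j)$, for an unknown positive definite kernel $\kappa$. Tang, Sussman and Priebe \cite{TSP} settled the first question for $\rho=1$. They showed that a linear classifier on the leading eigenvectors of the adjacency matrix is universally consistent when $\kappa$ is a universal kernel. They left the second question open, and remarked that low noise might bring little gain because it does not reduce the error of the embedding. The issue is whether that error reflects a lack of information in the graph or a loss caused by the method.

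We show that the remark is correct for polynomial-time classifiers, under standard hardness conjectures, and incorrect for classifiers in general. Let $N=n\rho$. Let $r\in(0,1/2]$ measure how well the reproducing kernel Hilbert space $\cH$ of $\kappa$ approximates $\eta$, and let $\alpha\in[0,\infty]$ be the low-noise exponent. Put
\begin{equation}\label{eq:ab}
a=\frac{r(1+\alpha)}{2+\alpha-r\alpha},\qquad b=\frac{r(1+\alpha)}{2+\alpha}.
\end{equation}
For $\alpha>0$ the minimax excess error is of exact order $(\log N/N)^{a}$. The best exponent in polynomial time is $b<a$. Algorithm~\ref{alg} attains it, with an embedding dimension fixed in advance and no knowledge of $r$ or $\alpha$.

\begin{algorithm}
\caption{Least squares on the spectral embedding}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: adjacency matrix $\bA\in\{0,1\}^{n\times n}$, labels $Y_1,\dots,Y_{n-1}$ and $N=n\rho$.
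\STATE \textbf{Output}: an estimate $\hat\eta$ of $\eta(X_n)$ and a label $\hat Y$ for vertex $n$.
\STATE \textit{Step 1}: Delete all edges at vertices of degree above $2N$, and call the result $\bA'$.
\STATE \textit{Step 2}: Let $\mathbf U$ hold orthonormal eigenvectors for the $d=\lceil\sqrt N\rceil$ largest eigenvalues of $\bA'$.
\STATE \textit{Step 3}: For $i<n$ set $\tilde Y_i$ to $2Y_i$ or $0$ by a fair coin. Set $\tilde Y_n=0$.
\STATE \textit{Step 4}: Return $\hat\eta=(\mathbf U\mathbf U^T\tilde Y)_n$ and $\hat Y=\operatorname{sign}(\hat\eta)$.
\end{algorithmic}
\end{algorithm}

For dense graphs, $\eta$ in a ball of $\cH$ (the case $r=1/2$) and $0<\alpha<\infty$, the best rates are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
Observed & Any classifier & Polynomial time\\ \hline
latent positions and kernel & $n^{-(1+\alpha)/(4+\alpha)}$ & $n^{-(1+\alpha)/(4+\alpha)}$\\
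graph & $(\log n/n)^{(1+\alpha)/(4+\alpha)}$ & $n^{-(1+\alpha)/(4+2\alpha)}$
\end{tabular}
\end{center}
Here hiding the positions costs only a logarithm in information, but a power of $n$ in polynomial time.

The computational picture changes if the low-noise condition also excludes ties, that is, points with $\eta=0$. The minimax exponent is still $a$, but the polynomial-time exponent becomes $\min(a,r)$. It is attained by repeatedly embedding the vertices that remain undecided. The gap then opens exactly at $\alpha=1/r$.

Section~\ref{sec:frame} gives the framework. Section~\ref{sec:feature} constructs the estimate of the feature map, and Section~\ref{sec:minimax} derives the minimax rate from it. Section~\ref{sec:poly} treats polynomial-time classifiers, and Section~\ref{sec:concl} concludes. The computational lower bounds depend on the conjectures stated in Section~\ref{sec:poly}. All other results are unconditional, and none assumes an eigenvalue gap.

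\section{Framework}\label{sec:frame}

A \emph{model} consists of a distribution $F$ on $\mathcal X\times\{-1,1\}$ and a kernel $\kappa(x,x')=\langle\Phi(x),\Phi(x')\rangle$ with values in $[0,1]$, where $\Phi:\mathcal X\to\ell_2$ is measurable. This covers all continuous positive definite link functions on compact metric spaces. The space $\cH$ consists of the functions $f=\langle w,\Phi\rangle$, and $\|f\|_\cH$ is the least norm of such a $w$.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ from $F$ and let $\bK=(\kappa(X_i,X_j))$. Given these variables, the entries $\bA_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli$(\rho\bK_{ij})$, and its diagonal is zero. The factor $\rho\in(0,1]$ is known, and $N=n\rho$. We also write $f$ for the vector $(f(X_i))_{i\le n}$, and $\eta_i=\eta(X_i)$. Unmarked norms are Euclidean or spectral. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
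\langle v,f\rangle^2\le\|f\|_\cH^2\,v^T\bK v\qquad(v\in\R^n).
\end{equation}

A \emph{classifier} $\hat Y$ is a possibly randomized function of $\bA$ and $Y_1,\dots,Y_{n-1}$. Its excess error is
\[
\cE(\hat Y)=\Pr[\hat Y\ne Y_n]-L^*=\E\bigl[|\eta_n|\,\one\{\hat Y\eta_n<0\}\bigr].
\]
Fix $r\in(0,1/2]$, $\alpha\in[0,\infty]$, $B\ge2$ and $h\in(0,1/6]$. Let $\cM$ be the class of all models with
\begin{align}
\cA(\lambda):=\inf_{f\in\cH}\bigl\{\E(f(X)-\eta(X))^2+\lambda\|f\|_\cH^2\bigr\}&\le B^2\lambda^{2r}&&(0<\lambda\le1),\label{eq:A}\\
\Pr[0<|\eta(X)|\le u]&\le(u/h)^\alpha&&(0<u<h).\label{eq:T}
\end{align}
For a universal kernel $\cA(\lambda)\to0$ as $\lambda\to0$ for every $F$, and \eqref{eq:A} is the usual way to quantify this \cite{SC}. For $r=1/2$ it says, by weak compactness, that $\eta$ agrees almost everywhere with a function of $\cH$-norm at most $B$. Condition \eqref{eq:T} is the margin assumption of \cite{AT}. It is vacuous for $\alpha=0$, and its right side is zero for $\alpha=\infty$. Let $\cM^\circ\subset\cM$ be the class in which \eqref{eq:T} holds for $\Pr[|\eta(X)|\le u]$. For $\alpha=\infty$ this is the condition $|\eta|\ge h$ raised in \cite{TSP}.

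Constants $c,C$ depend only on $r,\alpha,B,h$ and may change from line to line. Exponents at $\alpha=\infty$ are read as limits. For $0<\delta\le1$ we use the scales
\begin{equation}\label{eq:scales}
t(\delta)=\delta^{r/(2+\alpha-r\alpha)},\qquad q(\delta)=\delta^{r\alpha/(2+\alpha-r\alpha)}.
\end{equation}
They satisfy $q=t^\alpha$ if $\alpha<\infty$, $t=1$ if $\alpha=\infty$, and
\begin{equation}\label{eq:rel}
qt=\delta^a,\qquad qt^2=(q\delta)^r,\qquad \delta\le q\le1.
\end{equation}

Our classifiers are built from in-sample estimates. Let $\tilde Y_i=2\varepsilon_iY_i$ for all $i\le n$, with independent fair bits $\varepsilon_i$. Given the positions, the variables $\xi_i=\tilde Y_i-\eta_i$ are independent, centered and independent of $\bA$. Each has variance at most $2$ and lies in an interval of length $4$. A \emph{denoiser} is a map $(\bA,\tilde Y)\mapsto\hat g\in\R^n$. We always apply it after a uniformly random relabeling of the vertices; in Algorithm~\ref{alg} this only affects ties between eigenvalues.

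\begin{lemma}\label{lem:sym}
Let $\hat\eta$ be the $n$th coordinate of a denoiser run with $\tilde Y_n$ set to $0$. For every loss $\ell\ge0$,
\[
\E\,\ell(\hat\eta,\eta_n)\le\frac2n\sum_{i=1}^n\E\,\ell(\hat g_i,\eta_i).
\]
\end{lemma}

\begin{proof}
The left side is $\E[\ell(\hat g_n,\eta_n)\mid\varepsilon_n=0]\le2\E\,\ell(\hat g_n,\eta_n)$, and the pairs $(\hat g_i,\eta_i)$ are exchangeable.
\end{proof}

\subsection{Related work}

The error bounds of \cite{TSP} involve the eigenvalue gaps of the kernel. Later analyses of infinite-rank embeddings \cite{Lei,TC} sharpen them under spectral assumptions. Gjorgjevski et al.\ \cite{GKBD} obtain rates for vertex regression with distance-based links, and Keriven and Viegas \cite{KV} study generalization from a single latent position graph. For estimating the edge probabilities, spectral methods are analyzed in \cite{Cha,Xu}, and evidence of a computational gap is given in \cite{LG}. Proposition~\ref{prop:spec} uses the gap-free style of argument of \cite{Cha,Xu}. We know of no earlier minimax rate or computational lower bound for vertex classification over $\cM$ or $\cM^\circ$.

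Several of our tools are borrowed. The matrix norms of Section~\ref{sec:feature} are local versions of the cut norm \cite{FK} and relatives of the scan statistics of \cite{BI,AV}. Those two papers also use the truncated second moment method of Lemma~\ref{lem:lower}. The fourth root in Theorem~\ref{thm:feature} parallels the squaring of the margin when a kernel is used as a similarity function \cite{BBS}. The selection rule in Proposition~\ref{prop:upper} follows Yatracos \cite{Yat}. The multistage classifier combines filtering \cite{Sch} with localization near the decision boundary \cite{ABL}. Statistical lower bounds from planted clique go back to \cite{BR}. Our reduction turns bits into Gaussians as in \cite{MW} and spreads the signal by a rotation, as reflection cloning does in \cite{BBH}. It must in addition produce class labels correlated with the hidden signal.

\section{Estimation of feature maps}\label{sec:feature}

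Under low noise the excess error is carried by a small set of vertices, whose location is unknown. An embedding with small mean squared error may put all of its error on that set. We therefore measure error by
\[
\|g\|_{(s)}=\max_{|S|=s}\frac1s\sum_{i\in S}|g_i|=\max_{v\in V_s}\langle v,g\rangle,\qquad V_s=\{v\in\R^n:\|v\|_1\le1,\ \|v\|_\infty\le1/s\},
\]
for $1\le s\le n$. For a matrix $\mathbf M$ let $\|\mathbf M\|_{[s]}=\max_{u,v\in V_s}u^T\mathbf Mv$. Put
\[
\ell_s=\log(2en/s),\qquad \tau_s=\Bigl(\frac{\ell_s}{\rho s}\Bigr)^{1/4}.
\]
Among positive semidefinite matrices with diagonal entries at most $1$, let $\hat\bK$ minimize
\[
\max_{s:\,\tau_s\le1}\ \tau_s^{-2}\,\|\bA/\rho-\hat\bK\|_{[s]},
\]
with $\hat\bK=0$ if there is no such $s$. The estimated feature vectors are the rows of $\bZ=\hat\bK^{1/2}$. They lie in the unit ball, and they depend on no labels and no tuning parameter.

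\begin{theorem}\label{thm:feature}
For every model, the following holds with probability at least $1-1/n$. For every $s\le n$ and every $f\in\cH$ there is a $w\in\R^n$ with $\|w\|\le\|f\|_\cH$ and
\[
\|f-\bZ w\|_{(s)}\le4\tau_s\|f\|_\cH.
\]
\end{theorem}

In a dense graph, every function in the unit ball of $\cH$ is therefore reproduced to within $\gamma$ at all but $O(\gamma^{-4}\log n)$ vertices. The mean square bound for the spectral embedding allows order $\gamma^{-2}\sqrt n$ exceptions.

The proof has two steps. We first show that $\bA/\rho$ is close to $\bK$ on every submatrix of a given size, and then pass from kernels to functions by duality.

\begin{proposition}\label{prop:cut}
With probability at least $1-1/n$, we have $\|\bA/\rho-\bK\|_{[s]}\le8\tau_s^2$ for all $s$ with $\tau_s\le1$.
\end{proposition}

\begin{proof}
Condition on the positions. The extreme points of $V_s$ have exactly $s$ nonzero entries, each $\pm1/s$, so there are at most $e^{s\ell_s}$ of them. For two extreme points,
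\[
u^T(\bA/\rho-\bK)v=\sum_{i<j}(u_iv_j+u_jv_i)(\bA_{ij}/\rho-\bK_{ij})-\sum_iu_iv_i\bK_{ii}.
\]
The last sum is at most $1/s\le\tau_s^2$ in absolute value. The terms of the first sum are independent and centered. Each is bounded by $2/(\rho s^2)$, and so is their total variance. By Bernstein's inequality (B1), the first sum is at most $\sqrt{12}\,\tau_s^2+2\tau_s^4$ outside an event of probability $e^{-3s\ell_s}$. A union bound over $u$, $v$ and $s$ leaves a failure probability of at most $\sum_se^{-s\ell_s}$. This is at most $1/n$, because $s\ell_s\ge\log(2en)+(s-1)\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feature}]
We may assume $\|f\|_\cH=1$. If $\tau_s>1$, take $w=0$. Otherwise, since $\bK$ is feasible in the definition of $\hat\bK$, Proposition~\ref{prop:cut} gives $\|\bK-\hat\bK\|_{[s]}\le16\tau_s^2$. By the minimax theorem and \eqref{eq:cs},
\begin{align*}
\min_{\|w\|\le1}\max_{v\in V_s}\langle v,f-\bZ w\rangle
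&=\max_{v\in V_s}\bigl\{\langle v,f\rangle-\|\bZ v\|\bigr\}\\
&\le\max_{v\in V_s}\bigl\{(v^T\bK v)^{1/2}-(v^T\hat\bK v)^{1/2}\bigr\}\le4\tau_s.\qedhere
\end{align*}
\end{proof}

\section{Minimax optimal vertex classification}\label{sec:minimax}

Let $\delta_N=(\log N)/N$ if $\alpha>0$, and $\delta_N=1/N$ if $\alpha=0$.

\begin{theorem}\label{thm:minimax}
There are positive constants $c,C,N_0$ such that, for all $n$ and $\rho$ with $N\ge N_0$,
\[
c\,\delta_N^{\,a}\le\inf_{\hat Y}\sup_{\cM}\cE(\hat Y)\le C\,\delta_N^{\,a}
\qquad\text{and}\qquad
\inf_{\hat Y}\sup_{\cM^\circ}\cE(\hat Y)\ge cN^{-a}.
\]
\end{theorem}

For comparison we record the classical case. Its proof, in Appendix~\ref{app:A}, uses standard arguments.

\begin{proposition}\label{prop:known}
Let $r=1/2$ and suppose that $\kappa$ and $X_1,\dots,X_n$ are observed. For $\alpha<\infty$ the minimax excess error over $\cM$, or over $\cM^\circ$, is of order $n^{-a}$, and kernel ridge regression attains it. For $\alpha=\infty$ that method attains $O((\log n)/n)$.
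\end{proposition}

For the upper bound in Theorem~\ref{thm:minimax}, we cover the linear functions of $\bZ$ by a finite net. Each pair of candidates is then compared on the $s$ vertices where the two differ most.

\begin{proposition}\label{prop:upper}
Let $q\in(0,1]$ and suppose that $\tau:=(\log(2e/q)/(qN))^{1/4}\le1$. Define $u>0$ by $qu^2=2B^2(q\tau^2)^{2r}$. There is a classifier such that, for every model satisfying \eqref{eq:A},
\[
\cE(\hat Y)\le C_0u\bigl(q+\Pr[0<|\eta(X)|\le C_0u]\bigr),
\]
where $C_0$ is an absolute constant.
\end{proposition}

\begin{proof}
All constants in this proof are absolute. Put $s=\lceil nq\rceil$, $\ell=\log(2e/q)$, $\lambda=q\tau^2$ and $R=u/\tau$. Then $nq\tau^4\ge\ell\ge1$, $s\le2nq$ and $\tau_s\le\tau$. Also $R^2=2B^2\lambda^{2r-1}\ge1$, so $\tau\le u$.

\emph{The denoiser.} If $G$ is standard Gaussian in $\R^n$, each coordinate of $\bZ G$ has variance at most $1$. By convexity,
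\[
\E e^{x\|\bZ G\|_{(s)}}\le\frac1s\sum_i\E e^{x|(\bZ G)_i|}\le\frac{2n}{s}e^{x^2/2}\qquad(x>0),
\]
so $\E\|\bZ G\|_{(s)}\le\sqrt{2\ell}$. By the dual Sudakov inequality (B2), the set $\{\bZ w:\|w\|\le R\}$ has a $u$-net $\mathcal G$ for $\|\cdot\|_{(s)}$ with
\[
\log|\mathcal G|\le C\ell/\tau^2\le Cs\tau^2.
\]
For each pair $g,g'\in\mathcal G$ choose an extreme point $v$ of $V_s$ with $\langle v,g-g'\rangle=\|g-g'\|_{(s)}$, and let $W$ be the set of these points. Both $\mathcal G$ and $W$ depend only on $\bA$. Let $\hat g\in\mathcal G$ minimize $D(g)=\max_{v\in W}|\langle v,\tilde Y-g\rangle|$. For any $g\in\mathcal G$ we have $\|\hat g-g\|_{(s)}\le D(\hat g)+D(g)\le2D(g)$. Hence
\begin{equation}\label{eq:yat}
\|\hat g-\eta\|_{(s)}\le3\min_{g\in\mathcal G}\|g-\eta\|_{(s)}+2\max_{v\in W}|\langle v,\xi\rangle|.
\end{equation}

\emph{Its error.} Each $v\in W$ has $\|v\|^2=1/s$. By Hoeffding's inequality and a union bound, the last term of \eqref{eq:yat} is at most $C\tau$ outside an event of probability $2e^{-2s\tau^2}$.

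By \eqref{eq:A} there is an $f\in\cH$ with $\E(f(X)-\eta(X))^2\le qu^2$ and $\|f\|_\cH\le R$. The variables $U_i=(f_i-\eta_i)^2/(4R^2)$ are independent, lie in $[0,1]$ and have total mean at most $s\tau^2/4$. Since $\E e^{U_i}\le e^{2\E U_i}$, we get $\Pr[\sum_iU_i>4s\tau^2]\le e^{-2s\tau^2}$. Outside that event, $\|f-\eta\|_{(s)}\le\|f-\eta\|/\sqrt s\le4u$. On the event of Theorem~\ref{thm:feature}, $f$ is within $5u$ of $\mathcal G$. Therefore
\begin{equation}\label{eq:good}
\|\hat g-\eta\|_{(s)}\le C'u
\end{equation}
with failure probability at most $1/n+3e^{-2s\tau^2}$. As $1/n\le q\tau^4$ and $2s\tau^2\ge\ell+\tau^{-2}$, this probability is at most $2qu$.

\emph{Classification.} If $\hat g_i\eta_i\le0$, then $|\eta_i|\le|\hat g_i-\eta_i|$. Under \eqref{eq:good}, fewer than $s$ of the errors $|\hat g_i-\eta_i|$ exceed $C'u$, and those errors sum to at most $C'su$. Thus
\[
\frac1n\sum_i|\eta_i|\one\{\hat g_i\eta_i\le0\}\le2C'qu+\frac{C'u}{n}\,\#\{i:0<|\eta_i|\le C'u\}.
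\]
The left side never exceeds $1$. Take expectations and apply Lemma~\ref{lem:sym} with $\hat Y=\operatorname{sign}(\hat\eta)$.
\end{proof}

The lower bounds use two small communities hidden in a homogeneous graph. Let $e_+,e_-$ be orthonormal vectors. For $q,\gamma,t\in(0,1]$, the model $\theta(q,\gamma,t)$ has positions $0,e_+,e_-$ with probabilities $1-q,\,q/2,\,q/2$, and
\[
\kappa(x,x')=\tfrac12\bigl(1+\gamma^2\langle x,x'\rangle\bigr),\qquad\eta(0)=0,\qquad\eta(e_\pm)=\pm t/2.
\]
Here $\|\eta\|_\cH\le t/\gamma$. The choices $f=0$ and $f=\eta$ give
\begin{equation}\label{eq:interp}
\cA(\lambda)\le\min\{qt^2,\lambda t^2/\gamma^2\}\le qt^2\bigl(\lambda/(q\gamma^2)\bigr)^{2r}.
\end{equation}
So $\theta(q,\gamma,t)$ belongs to $\cM$ provided that
\begin{equation}\label{eq:member}
qt^2\le(q\gamma^2)^{2r},\qquad\text{and}\qquad q\le t^\alpha\ \ (\alpha<\infty)\quad\text{or}\quad t=1\ \ (\alpha=\infty).
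\end{equation}

\begin{lemma}\label{lem:lower}
The following holds for every sufficiently small absolute constant $q_0>0$. If $q\le q_0$, $nq\ge1/q_0$ and $6Nq\gamma^4\le\log(1/q)$, then every classifier has $\cE(\hat Y)\ge qt/8$ under $\theta(q,\gamma,t)$.
\end{lemma}

\begin{proof}
Draw $n-1$ training vertices from the model. Add $k=\lceil nq\rceil$ test vertices at positions $e_{\sigma_1},\dots,e_{\sigma_k}$, where the $\sigma_l$ are independent fair signs. Let $\hat Y_l$ be the output of the classifier on the training vertices and the $l$th test vertex, and put $T=k^{-1}\sum_l\sigma_l\hat Y_l$. Then $\cE(\hat Y)=qt(1-\E T)/4$, so it suffices to show $\E T\le1/2$.

Let $P$ be the joint law of $\sigma$, the training labels, all edges with a training endpoint, and the classifier's randomization. Let $Q$ be that law when all training positions are $0$. Under $Q$, $T$ is an average of $k$ independent fair signs. Let $P'$ be $P$ conditioned on there being at most $2nq$ nonzero training positions. By Chebyshev's inequality this event has probability at least $1-q_0$.

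Let $X,X'$ be independent draws of the training positions under this conditioning, both extended by $e_{\sigma_l}$ at the test vertices. Given $\sigma$, the product of their likelihood ratios has a $Q$-mean that factorizes. Each label contributes $1+\eta(X_i)\eta(X_i')$, and each observed pair contributes
\[
1+\omega\langle X_i,X_j\rangle\langle X_i',X_j'\rangle,\qquad\omega=\frac{\rho\gamma^4}{2-\rho}\le\rho\gamma^4.
\]
Let $S$ count the training vertices at which both $X_i$ and $X_i'$ are nonzero. Since $S\le2nq$ and $k\le2nq$, the product is at most
\[
\exp(S+\omega S^2/2+\omega kS)\le\exp\bigl(S(1+3Nq\gamma^4)\bigr)\le(eq^{-1/2})^S.
\]
Without the conditioning, $S$ is binomial with parameters $n-1$ and $q^2$. It follows that
\[
\mathrm{KL}(P'\|Q)\le\log\E_Q(dP'/dQ)^2\le enq^{3/2}-2\log(1-q_0)\le(e\sqrt{q_0}+q_0)k.
\]
Because $\E_Qe^{xT}\le e^{x^2/(2k)}$, the variational formula for relative entropy gives $\E_{P'}T\le(2\,\mathrm{KL}(P'\|Q)/k)^{1/2}$. Hence $\E_PT\le q_0+(2e\sqrt{q_0}+2q_0)^{1/2}$, which is at most $1/2$ for small $q_0$.
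\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} Let $\delta=C_1\delta_N$ with $C_1\ge2$, and take $q,t$ from \eqref{eq:scales}. For large $N$ we have $\log(2e/q)\le2N\delta_N$. In Proposition~\ref{prop:upper} this gives $q\tau^4\le2\delta/C_1$. By \eqref{eq:rel}, $\tau\le1$ and $u^2\le2B^2(2/C_1)^rt^2$. Choose $C_1$ so large that $C_0u\le ht/2$. Then \eqref{eq:T} bounds the probability in the proposition by $q$, and $\cE(\hat Y)\le qt=\delta^a$.

\emph{Lower bound over $\cM$.} For $\alpha>0$ let $\delta=c_1\delta_N$, take $q,t$ from \eqref{eq:scales}, and set $\gamma^4=\delta/q$. By \eqref{eq:rel}, $\gamma\le1$ and \eqref{eq:member} holds. Now $Nq\gamma^4=c_1\log N\le nq$, and $q$ is a fixed positive power of $\delta$. So Lemma~\ref{lem:lower} applies for small $c_1$ and large $N$, and gives $\cE\ge\delta^a/8$. For $\alpha=0$ apply it with $q=q_0$, $\gamma^4=1/N$ and $t^2=(q\gamma^2)^{2r}/q$, so that $qt\asymp N^{-r/2}=N^{-a}$.

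\emph{Lower bound over $\cM^\circ$.} Let $\delta=1/(8N)$, take $q,t$ from \eqref{eq:scales}, and set $\gamma^4=\delta/q$. With orthonormal $e_0,e_1,e_2$, use the feature vectors $e_0$ and $x_\pm=(e_1\pm\gamma e_2)/\sqrt2$ with probabilities $1-q,\,q/2,\,q/2$. Let $\eta(e_0)=1/2$ and $\eta(x_\pm)=\pm t/2$. The choices $f=\langle e_0/2,\cdot\rangle$ and $f=\eta$ give
\[
\cA(\lambda)\le\lambda/4+\tfrac12\min\{qt^2,\lambda t^2/\gamma^2\}\le\lambda^{2r},
\]
as in \eqref{eq:interp}. The model therefore lies in $\cM^\circ$.

Reveal all training positions. Compare the law of the data given $X_n=x_+$, or given $X_n=x_-$, with the law in which vertex $n$ has feature vector $e_1/\sqrt2$. Each training vertex at $x_\pm$ contributes at most $\rho\gamma^4$ to the relative entropy, so the total is at most $Nq\gamma^4=1/8$. By Pinsker's inequality the laws given $x_+$ and $x_-$ are within $1/2$ in total variation. Given $X_n\ne e_0$, the classifier thus has the wrong sign with probability at least $1/4$, and $\cE\ge qt/8=\delta^a/8$.
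\end{proof}

\section{Vertex classification in polynomial time}\label{sec:poly}

Let $G(M,p,\gamma,\rho)$ be the following random graph on $M$ vertices. Each vertex belongs to a hidden set $S$ independently with probability $p$. Edges then appear independently, with probability $\rho(1+\gamma^2)/2$ inside $S$ and $\rho/2$ elsewhere. Call the parameters \emph{subcritical} if each of $p,\gamma,\rho\in(0,1]$ has the form $M^{-x+o(1)}$ for a fixed $x\ge0$ and, for some $\epsilon>0$ and all large $M$,
\[
M^{-1+\epsilon}\le p\le M^{-\epsilon},\qquad M\rho p^2\gamma^4\le M^{-\epsilon}.
\]
We use two standard conjectures.
\begin{description}
\item[Planted dense subgraph (PDS).] For subcritical parameters, no randomized polynomial-time algorithm recovers $S$ exactly with probability tending to $1$.
\item[Planted clique (PC).] For subcritical parameters with $\gamma=\rho=1$, no randomized polynomial-time test distinguishes this graph from the Erd\H{o}s--R\'enyi graph $G(M,1/2)$ with both error probabilities tending to $0$.
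\end{description}
For PDS see \cite{CX,HWX,BBH}, and \cite{SW} for supporting low-degree lower bounds. The usual variants of PC, including this one with a binomial clique size, are equivalent \cite{HS}.

In the lower bounds we take $\rho=n^{-\zeta}$ for a fixed $\zeta\in[0,1)$. A classifier \emph{has exponent $\beta$} on a class if its maximal excess error there is $O(N^{-\beta})$. The reductions are given their numerical parameters, and they round real numbers to polylogarithmically many bits. This changes the laws involved by $M^{-\omega(1)}$ in total variation.

\begin{theorem}\label{thm:poly}
For all $N\ge1$, Algorithm~\ref{alg} satisfies $\sup_\cM\cE(\hat Y)\le CN^{-b}$. Under PDS, no polynomial-time classifier has an exponent larger than $b$ on $\cM$. If $\rho=1$ and $r=1/2$, the same conclusion holds under PC.
\end{theorem}

\begin{theorem}\label{thm:noties}
There is a polynomial-time classifier, not depending on $r,\alpha,B,h$, such that for all $N\ge N_0$,
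\[
\sup_{\cM^\circ}\cE(\hat Y)\le C(\log N)^{3/2}N^{-\min(a,r)}.
\]
Under PDS, no polynomial-time classifier has an exponent larger than $\min(a,r)$ on $\cM^\circ$. If $\rho=1$ and $r=1/2$, the same conclusion holds under PC.
\end{theorem}

Both upper bounds rest on one oracle inequality for the spectral embedding. The lower bounds under PDS rest on a lemma that turns a classifier into a recovery algorithm.

\begin{proposition}\label{prop:spec}
For every model, every $n\ge1$, every $\rho$ and every $f\in\cH$, Algorithm~\ref{alg} satisfies
\[
\E(\hat\eta-\eta_n)^2\le C\Bigl\{\E(f(X)-\eta(X))^2+\frac{1+\|f\|_\cH^2}{\sqrt N}\Bigr\}
\]
with an absolute constant $C$.
\end{proposition}

\begin{proof}
Let $\Pi=\mathbf U\mathbf U^T$ and $\nu=\|(I-\Pi)\bK(I-\Pi)\|\le n$. By \eqref{eq:cs},
\[
\|\Pi\tilde Y-\eta\|^2=\|\Pi\xi\|^2+\|(I-\Pi)\eta\|^2\le\|\Pi\xi\|^2+2\|f-\eta\|^2+2\nu\|f\|_\cH^2.
\]
Also $\E\|\Pi\xi\|^2\le2d\le4n/\sqrt N$. By Lemma~\ref{lem:sym} it remains to show $\E\nu\le Cn/\sqrt N$, for which we may assume $N\ge1$.

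Condition on the positions. A given degree exceeds $2N$ with probability at most $e^{-N/3}$. By Markov's inequality, Step 1 therefore affects more than $10n/N$ vertices with probability at most $Ne^{-N/3}$. So (B3) gives $\|\bA'/\rho-\bK\|\le Cn/\sqrt N$ outside an event of probability $C/\sqrt N$; the diagonal of $\bK$ contributes at most $1$. If $d=n$, then $\nu=0$. Otherwise, Weyl's inequality and $\operatorname{tr}\bK\le n$ give
\[
\nu\le\lambda_{d+1}(\bA'/\rho)+\|\bA'/\rho-\bK\|\le n/d+2\|\bA'/\rho-\bK\|.
\]
Together with $\nu\le n$ on the exceptional event, this proves the claim.
\end{proof}

\begin{lemma}\label{lem:sim}
Let $J=\lceil\log^2M\rceil$ and $n=\lfloor M/J\rfloor$. Consider a given model with at most three positions, two of which are called $0$ and $e$. Suppose that
\begin{itemize}
\item $\kappa(e,e)=(1+\gamma^2)/2$, and $\kappa=1/2$ on every other pair that contains $0$ or $e$;
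\item $\Pr[X=e]=p/4$, and $\Pr[X=0,Y=y]\ge1/4$ for $y=\pm1$.
\end{itemize}
If a polynomial-time classifier has $\Pr[\hat Y=1\mid X_n=e]\ge0.9$ and $\Pr[\hat Y=1\mid X_n=0]\le0.5$, then $S$ can be recovered from $G(M,p,\gamma,\rho)$ in polynomial time with probability tending to $1$.
\end{lemma}

\begin{proof}
Regard the vertices of $S$ as having position $e$ and the others as having position $0$. Fix a vertex $v$, and form $J$ disjoint batches of $n-1$ other vertices. We turn each batch into a training sample.

Let $F_1$ be the law of $(X,Y)$ when $X$ is $e$ with probability $p$ and $0$ otherwise, and $Y$ is drawn independently from $F(\cdot\mid X=e)$. By assumption $F=\frac14F_1+\frac34F_2$ for a probability law $F_2$ that gives no mass to $e$. Keep each vertex of the batch with probability $1/4$, and give it a label from $F(\cdot\mid X=e)$. Otherwise replace it by a new vertex whose position and label are drawn from $F_2$. The edges at new vertices can be sampled without knowing $S$, because $\kappa(x,e)=\kappa(x,0)$ for $x\ne e$.

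The batch is now an exact training sample from the model, with $v$ as test vertex. Given the position of $v$, the $J$ outputs of the classifier are independent. Declare $v\in S$ if more than $0.7J$ of them equal $1$. By Hoeffding's inequality this is wrong with probability at most $e^{-0.08J}=o(1/M)$. Repeat for every $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Proposition~\ref{prop:spec} and \eqref{eq:A} with $\lambda=N^{-1/2}$ give $\E(\hat\eta-\eta_n)^2\le CN^{-r}$. A wrong sign implies $|\eta_n|\le|\hat\eta-\eta_n|$. Hence, for every $u>0$,
\[
\cE(\hat Y)\le u\,\Pr[0<|\eta(X)|\le u]+CN^{-r}/u.
\]
Take $u=N^{-r/(2+\alpha)}$ if $\alpha<\infty$, and $u=h/2$ if $\alpha=\infty$.

For the lower bound we may assume $\alpha>0$, since otherwise $b=a$ and Theorem~\ref{thm:minimax} applies. Suppose that a polynomial-time classifier has exponent $\beta>b$. Choose $\epsilon\in(0,1/4)$ with $b(1+2\epsilon)<\beta$, and put
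\[
\lambda_0=N^{-1/2-\epsilon},\qquad t=\lambda_0^{2r/(2+\alpha)},\qquad q=\lambda_0^{2r\alpha/(2+\alpha)},\qquad\gamma^2=\lambda_0/q\le1.
\]
Then \eqref{eq:member} holds and $qt=\lambda_0^{2b}$. So $\cE(\hat Y)=o(qt)$ under $\theta(q,\gamma,t)$.

Symmetrize the classifier: multiply all training labels by one fair sign $\sigma$, and multiply the output by $\sigma$. The model is invariant under flipping the labels and exchanging $e_+$ with $e_-$. Given $X_n=0$, the modified input is thus independent of $\sigma$, and the output is a fair sign. Given $X_n=e_+$ and $\sigma$, the modified input has the law of the data given $X_n=e_\sigma$. The output is then $-1$ with probability $2\cE(\hat Y)/(qt)=o(1)$.

Lemma~\ref{lem:sim} applies with $e=e_+$ and $p=2q$. The parameters are subcritical: $p$ is polynomially small, $p\ge n^{-3/4}$, and $M\rho p^2\gamma^4=O(JN^{-2\epsilon})$. This contradicts PDS.

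The statement under PC is proved in Appendix~\ref{app:A} for $0<\alpha<\infty$. For $\alpha=\infty$ it follows from Theorem~\ref{thm:noties}, as $\cM^\circ\subset\cM$ and $b=r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noties}]
\emph{The classifier.} Split the training vertices into $J=\lceil\log_2N\rceil$ batches of size $m=\lfloor(n-1)/J\rfloor$, and let $t_j=2^{-j}$. Initially all vertices are \emph{active}. At stage $j$, consider each active vertex $v$ that is the test vertex or lies in a later batch. Run Algorithm~\ref{alg}, with fresh randomization, on the subgraph formed by $v$ and the active vertices of batch $j$, taking $v$ as the unlabeled vertex. Call the result $\hat\eta_j(v)$, and deactivate $v$ if $|\hat\eta_j(v)|>t_j$. When the test vertex is deactivated, output the sign of its current estimate. If this never happens, output $1$.

\emph{One stage.} Let $I_j$ indicate that the test vertex is active at the start of stage $j$. Put
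\[
\mu_j=\E I_j,\qquad E_j=\E\bigl[I_j(\hat\eta_j(n)-\eta_n)^2\bigr],\qquad N'=\rho(m+1)\ge N/J.
\]
Condition on the positions, labels, mutual edges and activity of the earlier batches. The test vertex and the vertices of batch $j$ are then active independently, with a common probability $\pi$. Given its position, the activity of such a vertex is independent of its label and of the edges among these vertices. The active ones therefore form a latent position graph with the same $\kappa$ and $\eta$. Their positions have a density at most $1/\pi$ with respect to the original law.

The number $S$ of active vertices in batch $j$ is binomial, so $\E(S+1)^{-1}\le1/((m+1)\pi)$. Proposition~\ref{prop:spec} and Jensen's inequality now give, for every $f\in\cH$,
\[
E_j\le C\bigl\{\E(f(X)-\eta(X))^2+(1+\|f\|_\cH^2)(\mu_j/N')^{1/2}\bigr\}.
\]
By \eqref{eq:A}, $E_j\le C(\mu_j/N')^r$.

\emph{All stages.} We may assume $\alpha<\infty$, since the class for $\alpha=\infty$ is contained in that for $\alpha=1/r$. Let $t_*=t(1/N')$, and let $j_*$ be the last $j$ with $t_j\ge t_*$. For large $N$ we have $1\le j_*\le J$. For $j\le j_*$, \eqref{eq:scales} gives $(t_j^\alpha/N')^r\le t_j^{2+\alpha}$.

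A test vertex that stays active at stage $j$ has $|\eta_n|\le2t_j$ or an estimation error above $t_j$. So $\mu_{j+1}\le Ct_j^\alpha+E_j/t_j^2$; this is where the absence of ties is used. The ratios $x_j=\mu_j/t_j^\alpha$ thus satisfy $x_{j+1}\le C(1+x_j^r)$ for $j\le j_*$. As $r<1$, it follows that $\mu_j\le Ct_j^\alpha$ for $j\le j_*+1$.

A wrong sign at stage $j$ means an estimation error of at least $|\eta_n|+t_j$. For $j\le j_*$, that stage therefore adds to the excess error at most
\[
E_j/t_j\le Ct_j^{r\alpha-1}(N')^{-r}\le C\max\{(N')^{-r},t_*^{1+\alpha}\}=C(N')^{-\min(a,r)}.
\]
If the test vertex stays active at stage $j=j_*$, then $|\eta_n|\le2t_j+2(\hat\eta_j(n)-\eta_n)^2/t_j$. Whatever happens afterwards adds at most $2t_j\mu_{j+1}+2E_j/t_j$, which obeys the same bound. Summing over the stages proves the upper bound.

\emph{Lower bound.} Theorem~\ref{thm:minimax} excludes exponents above $a$. Suppose that a polynomial-time classifier has exponent $\beta>r$. Choose $\epsilon\in(0,1/4)$ with $r(1+2\epsilon)<\beta$, and put $\lambda_0=N^{-1/2-\epsilon}$, $q=\lambda_0^{2r}$ and $\gamma^2=\lambda_0/q$. Let $X$ be Bernoulli$(q)$, with
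\[
\kappa(x,x')=\tfrac12(1+\gamma^2xx'),\qquad\eta(x)=x/2-1/6.
\]
Then $|\eta|\ge h$. The choices $f=-1/6$ and $f=\eta$ give $\cA(\lambda)\le\lambda/18+\frac12\min\{q,\lambda/\gamma^2\}\le\lambda^{2r}$, so the model lies in $\cM^\circ$. Hence $\cE(\hat Y)=o(q)$, and the classifier returns the sign of $\eta_n$ with probability $1-o(1)$ given either position. Lemma~\ref{lem:sim} with $e=1$ and $p=4q$ recovers $S$ for subcritical parameters, contradicting PDS.

If $\rho=1$ and $r=1/2$, then $\gamma=1$. Checking whether the recovered set is a clique of size at least $3\log_2M$ then gives a test that contradicts PC.
\end{proof}

\section{Conclusions}\label{sec:concl}

Under a nontrivial low-noise condition, a latent position graph supports classification at a polynomially faster rate than the one guaranteed by its spectral embedding. Under the stated conjectures, no efficient method improves on the spectral exponent over $\cM$. Without ties, embedding again near the decision boundary gives a better exponent, and it gives the minimax exponent when $\alpha\le1/r$.

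All of our lower bounds for graphs use kernels of rank at most three. Assumptions on the tail of the spectrum, of the kind suggested in \cite{TSP}, therefore cannot improve the exponents. Neither can universality. The hard models have finitely many positions, and mixing in the identity kernel with weight $n^{-5}$ makes them universal. This changes the law of the data by $O(n^{-3})$ and preserves \eqref{eq:A}, since $B\ge2$.

We do not know whether PC alone implies the computational bounds for sparse graphs or for $r<1/2$. Source conditions stronger than membership in $\cH$, and indefinite link functions, also remain to be treated.

\appendix
\section{Additional proofs}\label{app:A}

\begin{proof}[Proof of Theorem~\ref{thm:poly} under PC]
Let $\rho=1$, $r=1/2$ and $0<\alpha<\infty$, so that $b=\frac12-\frac1{4+2\alpha}$. Suppose that a polynomial-time classifier has exponent $\beta>b$. We may assume $\beta<1/2$. Choose $\epsilon>0$ with $b+3\epsilon<\beta$, and put $p=M^{-1/2-\epsilon}$ and $\Lambda=\log M$. Let $D$ be the largest power of $2$ not exceeding $M^{1/(2+\alpha)}$. Keep the first $M_0=D\lfloor M/D\rfloor$ vertices of the input graph. We describe a test in five steps. Distributional claims hold up to $o(1)$ in total variation.

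\emph{Step 1: diagonal and label bits.} Give each vertex two independent fair bits. Unless both equal $1$, resample all its edges by fair coins. Let $S'$ be the set of planted vertices whose bits both equal $1$; under the null, $S'$ is empty. Under the alternative each vertex is in $S'$ independently with probability $p/4$. Given $S'$, the bit pairs of the other vertices are independent of each other and of the edges. Each has chi-square divergence $O(p^2)$ from the uniform law, and $Mp^2\to0$, so we may treat them as uniform.

Put the first bits on the diagonal of the adjacency matrix, and collect the second bits in a vector. Given $S'$, the entries indexed by $S'\times S'$ and by $S'$ equal $1$. All others are independent fair bits, up to the symmetry of the matrix.

\emph{Step 2: Gaussian entries.} Let $\phi$ be the standard normal density and let $0<\mu\le1/\Lambda$. Replace a bit $1$ by a draw from $\mathcal N(\mu,1)$, and a bit $0$ by a draw from the density proportional to $(2\phi(z)-\phi(z-\mu))_+$. The latter can be sampled by rejection from $\phi$, with acceptance probability at least $1/2$. Since
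\[
\int(\phi(z-\mu)-2\phi(z))_+\,dz\le\Pr[\mathcal N(\mu,1)>(\log2)/\mu]=M^{-\omega(1)},
\]
a fair bit is sent to within $M^{-\omega(1)}$ of $\mathcal N(0,1)$. Use $\mu=\Lambda^{-1}$ for the vector and $\mu=\Lambda^{-2}$ off the diagonal. On the diagonal use $\mu=\Lambda^{-2}/\sqrt2$ and multiply the result by $\sqrt2$. With $x=\one_{S'}/\Lambda$ we obtain
\[
xx^T+\mathbf G\qquad\text{and}\qquad x+G,
\]
where $\mathbf G$ is from the Gaussian orthogonal ensemble and $G$ is an independent standard Gaussian vector.

\emph{Step 3: rotation.} Let $\mathbf O$ be block diagonal, each block being a $D\times D$ Hadamard matrix divided by $\sqrt D$. Conjugate the matrix by $\mathbf O$ and multiply the vector by $\mathbf O$, and call the results $\mathbf W$ and $y$. The law of the noise is unchanged, and $x$ becomes $\mathbf Ox$. Put
\[
X_i=(\mathbf Ox)_i/\Lambda,\qquad t=1/(\Lambda^2\sqrt D).
\]
Each $X_i$ is an integer multiple of $t$, at most $D|S'|$ of them are nonzero, and $\sum_iX_i^2=D|S'|t^2$. Since $Dp\le M^{-\epsilon}$, with probability tending to $1$ no block contains more than $\Lambda$ members of $S'$. Then $|X_i|\le\Lambda t$ and $|(\mathbf Ox)_i|\le1$. Under the alternative we may also assume $M_0p/8\le|S'|\le M_0p$.

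\emph{Step 4: a labeled graph.} Let $\psi$ truncate to $[-1,1]$. Join $i$ and $j$ with probability $(1+\psi(\mathbf W_{ij}/\Lambda^2))/2$, and draw $Y_i\in\{-1,1\}$ with mean $\psi(y_i/(2\Lambda))$. Truncation changes each expectation by $M^{-\omega(1)}$. Given $S'$, the result is therefore a latent position graph with positions $X_i\in[-1,1]$ and
\[
\kappa(x,x')=(1+xx')/2,\qquad\eta(x)=x/2.
\]
Let $n=\lfloor M/\Lambda^2\rfloor$ and sample $2n-1$ vertices without replacement. There are at most $2\Lambda+1$ distinct positions. By (B4), the sampled positions may be treated as i.i.d.\ from the empirical law of $X_1,\dots,X_{M_0}$.

This model belongs to $\cM$. Indeed $\|\eta\|_\cH\le1$, every nonzero value of $|\eta|$ is at least $t/2$, and for large $M$,
\[
\Pr[X\ne0]\le Dp\le M^{-\alpha/(4+2\alpha)-\epsilon}\le t^\alpha.
\]
Under the null, $\eta(X)=0$. Under the alternative,
\[
\E|\eta(X)|\ge\frac{\E X^2}{2\Lambda t}\ge\frac{Dpt}{16\Lambda}=M^{-b-\epsilon-o(1)}.
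\]

\emph{Step 5: the test.} Use $n-1$ of the sampled vertices for training. Classify each of the other $n$ separately, and let $T$ be the average of $\hat Y_iY_i$ over them. Then
\[
T=\frac1n\sum_i|\eta_i|-\frac1n\sum_i(|\eta_i|-\hat Y_i\eta_i)+\frac1n\sum_i\hat Y_i(Y_i-\eta_i).
\]
Given $S'$, the first term has mean $\E|\eta(X)|$ and variance at most $1/n$. The second average is nonnegative with mean $2\cE(\hat Y)=O(n^{-\beta})$. The third term has mean zero and variance at most $1/n$, because the classifier sees no test label. Thus $T=\E|\eta(X)|+O_\Pr(n^{-\beta})$. Rejecting the null when $T>M^{-b-2\epsilon}$ makes both error probabilities tend to zero, which contradicts PC.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
We may assume $\|\eta\|_\cH\le B$. Use the denoiser $\hat g=\mathbf H\tilde Y$ with $\mathbf H=\bK(\bK+\lambda I)^{-1}$; Lemma~\ref{lem:sym} applies with $\bK$ in place of $\bA$. Since $x/(x+\lambda)^2\le1/(4\lambda)$ for $x\ge0$, we have
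\[
\|(I-\mathbf H)\eta\|^2\le B^2\lambda/4,\qquad(\mathbf H^2)_{ii}\le\bK_{ii}/(4\lambda)\le1/(4\lambda).
\]
If $\hat g_i\eta_i\le0$, then $|((I-\mathbf H)\eta)_i|$ or $|(\mathbf H\xi)_i|$ is at least $|\eta_i|/2$. By Hoeffding's inequality, for every $u>0$,
\[
\cE(\hat Y)\le2u\,\Pr[0<|\eta(X)|\le u]+\frac{2B^2\lambda}{nu}+4\,\E\bigl[|\eta(X)|e^{-\lambda\eta(X)^2/8}\bigr].
\]
For $\alpha<\infty$ take $u=\lambda^{-1/2}=n^{-1/(4+\alpha)}$. Splitting the last expectation over dyadic ranges of $|\eta|/u$ and using \eqref{eq:T} shows that all three terms are $O(u^{1+\alpha})$. For $\alpha=\infty$ take $u=h/2$ and $\lambda=8h^{-2}\log n$.

For the lower bound let $t=(24n)^{-1/(4+\alpha)}$, $q=t^\alpha$ and $D=\lfloor1/(2t^2)\rfloor$. Use orthonormal feature vectors $e_0,\dots,e_D$, with mass $1-q$ at $e_0$ and $q/D$ at each of the others. Let $\eta(e_0)=1/2$ and $\eta(e_j)=\sigma_jt$, with independent fair signs $\sigma_j$. All these models lie in $\cM^\circ$. For large $n$, flipping one $\sigma_j$ changes the training data by relative entropy at most $3nqt^2/D\le12nt^{4+\alpha}=1/2$. By Pinsker's inequality, a test point at $e_j$ gets the wrong sign with average probability at least $1/4$. The average excess error is therefore at least $qt/4$.
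\end{proof}

\section{Concentration, covering and sampling results}

We used the following published results.
\begin{description}
\item[(B1)] \cite[Theorem 2.10]{BLM}. A sum of independent centered variables, each bounded by $K$ in absolute value and with total variance at most $V$, exceeds $\sqrt{2Vx}+Kx/3$ with probability at most $e^{-x}$.
\item[(B2)] \cite{PT}. Let $|\cdot|$ be a seminorm on $\R^n$ and let $G$ be standard Gaussian. The Euclidean ball of radius $R$ has a $u$-net for $|\cdot|$ with at most $\exp(C(R\,\E|G|/u)^2)$ points, where $C$ is absolute.
\item[(B3)] \cite[Theorem 1.1]{LLV}. Let $\bA$ be the adjacency matrix of a graph on $n$ vertices with independent edges of probability at most $N/n$. With probability at least $1-1/n$ the following holds. If deleting the edges at any set of at most $10n/N$ vertices gives a matrix $\bA'$ with maximal degree $d'$, then $\|\bA'-\E\bA\|\le C(\sqrt N+\sqrt{d'})$, where $C$ is absolute.
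\item[(B4)] \cite[Theorem 4]{DF}. If an urn has $M$ balls of at most $k$ colors, the color sequences of $n$ draws with and without replacement are within $2kn/M$ in total variation.
\end{description}

\begin{thebibliography}{99}\small
\bibitem{AV} Arias-Castro, E. and Verzelen, N. (2014). Community detection in dense random networks. \emph{Ann. Statist.} \textbf{42} 940--969.
\bibitem{AT} Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} \textbf{35} 608--633.
\bibitem{ABL} Awasthi, P., Balcan, M.-F. and Long, P. M. (2017). The power of localization for efficiently learning linear separators with noise. \emph{J. ACM} \textbf{63}.
\bibitem{BBS} Balcan, M.-F., Blum, A. and Srebro, N. (2008). A theory of learning with similarity functions. \emph{Machine Learning} \textbf{72} 89--112.
\bibitem{BR} Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. In \emph{Conference on Learning Theory}.
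\bibitem{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford Univ. Press.
\bibitem{BBH} Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. In \emph{Conference on Learning Theory}.
\bibitem{BI} Butucea, C. and Ingster, Yu. I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. \emph{Bernoulli} \textbf{19} 2652--2688.
\bibitem{Cha} Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.} \textbf{43} 177--214.
\bibitem{CX} Chen, Y. and Xu, J. (2016). Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. \emph{J. Mach. Learn. Res.} \textbf{17}.
\bibitem{DF} Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. \emph{Ann. Probab.} \textbf{8} 745--764.
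\bibitem{FK} Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. \emph{Combinatorica} \textbf{19} 175--220.
\bibitem{GKBD} Gjorgjevski, M., Keriven, N., Barthelm\'e, S. and De Castro, Y. (2024). Node regression on latent position random graphs via local averaging. arXiv:2410.21987.
\bibitem{HWX} Hajek, B., Wu, Y. and Xu, J. (2015). Computational lower bounds for community detection on random graphs. In \emph{Conference on Learning Theory}.
\bibitem{HS} Hirahara, S. and Shimizu, N. (2024). Planted clique conjectures are equivalent. In \emph{ACM Symposium on Theory of Computing}.
\bibitem{KV} Keriven, N. and Viegas, Y. (2026). A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937.
\bibitem{LLV} Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. \emph{Random Structures Algorithms} \textbf{51} 538--561.
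\bibitem{Lei} Lei, J. (2021). Network representation using graph root distributions. \emph{Ann. Statist.} \textbf{49} 745--768.
\bibitem{LG} Luo, Y. and Gao, C. (2024). Computational lower bounds for graphon estimation via low-degree polynomials. \emph{Ann. Statist.} \textbf{52}.
\bibitem{MW} Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Ann. Statist.} \textbf{43} 1089--1116.
\bibitem{MT} Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. \emph{Ann. Statist.} \textbf{27} 1808--1829.
\bibitem{PT} Pajor, A. and Tomczak-Jaegermann, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proc. Amer. Math. Soc.} \textbf{97} 637--642.
\bibitem{Sch} Schapire, R. E. (1990). The strength of weak learnability. \emph{Machine Learning} \textbf{5} 197--227.
\bibitem{SW} Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} \textbf{50} 1833--1858.
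\bibitem{SC} Steinwart, I. and Christmann, A. (2008). \emph{Support Vector Machines}. Springer.
\bibitem{TC} Tang, M. and Cape, J. (2025). Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. Preprint.
\bibitem{TSP} Tang, M., Sussman, D. L. and Priebe, C. E. (2013). Universally consistent vertex classification for latent positions graphs. \emph{Ann. Statist.} \textbf{41} 1406--1430.
\bibitem{Xu} Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. In \emph{International Conference on Machine Learning}.
\bibitem{Yat} Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} \textbf{13} 768--774.
\end{thebibliography}

\end{document}
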